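# ON THE RANK DEFICIENCY OF THE AHO NEWTON EQUATION FOR THE MONOTONE SEMI-DEFINITE LCP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Newton equation of Alizadeh, Haeberly, and Overton (AHO) can be singular at a pair of positive definite matrices. We ask how large its null space can be. For the monotone LCP over the $n\times n$ symmetric matrices, we find, to within one, the largest dimension of this null space over all problems and all pairs at relative Frobenius distance at most $\gamma$ from the central path. If $k<\gamma^2\le k+1$ for an integer $0\le k\le n-2$, this dimension is $kn-k(k+1)/2$ or one more. It is the former when $\gamma^2\le k+5/7$ and the latter when $\gamma^2>k+6/7$. Thus at most one dimension is lost when $\gamma\le1$, while $n-1$ can be lost for every $\gamma>1$, and the overall maximum is $n(n-1)/2$. The same jump at $\gamma=1$ occurs in semi-definite linear programming: for every $\gamma>1$, a problem with $n-1$ independent constraints can have the zero matrix as its AHO Schur complement.

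## 1 Introduction

The search direction of Alizadeh, Haeberly, and Overton [1] for the semi-definite linear programming problem (SDLP) and the monotone semi-definite linear complementarity problem (SDLCP) need not exist at every interior point. Shida, Shindoh, and Kojima [6] (also see [7]) proved its existence when the symmetrized product of the iterates is positive semi-definite. Monteiro and Zanjácomo [5] proved it within distance $1/2$ of the central path, measured in the 2-norm, and their condition is still in use [3]. Tunçel and Wolkowicz [9] strengthened both conditions, and spectral questions raised by their work are studied in [2]. Tseng [8] showed that the direction exists for all monotone problems exactly when a certain composite mapping is strictly monotone. He expressed this by two algebraic inequalities when $n=2$, and deduced that the radius $1/2$ cannot be raised beyond $0.9837\ldots$

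These results concern whether the Newton equation is singular. Motivated by the proof of [8, Prop. 1], in which a singular equation is built from all the non-positive eigenvalues of the composite mapping, we ask *how singular it can be at a given distance from the central path*. To our knowledge, this question has not been studied. The setting is as follows.

Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices, $n\ge2$, with $\langle x,y\rangle:=\mathrm{tr}[xy]$ and $\|x\|:=\sqrt{\langle x,x\rangle}$. Let $\mathcal S_{++}$ be its cone of positive definite matrices and $e$ the identity matrix. At $(x,y)\in\mathcal S_{++}\times\mathcal S_{++}$, the AHO equation in $(u,v)\in\mathcal S\times\mathcal S$ reads

$$Au+Bv=r,\qquad Mu-v=-s,\tag{1}$$

where $r,s\in\mathcal S$ are given, $M:\mathcal S\to\mathcal S$ is linear and monotone (i.e., $\langle u,Mu\rangle\ge0$ for all $u$), and

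$$Au:=\tfrac12(yu+uy),\qquad Bv:=\tfrac12(xv+vx).$$

The mappings $A$ and $B$ are self-adjoint and positive definite. For an SDLP with linearly independent constraint matrices $a_1,\dots,a_m\in\mathcal S$, the AHO equation reduces to an $m\times m$ system whose matrix, the Schur complement, is

$$G:=\big[\langle a_i,A^{-1}Ba_j\rangle\big]_{i,j=1}^m.\tag{2}$$

[Any pair $(x,y)$ can be made feasible by the choice of the remaining problem data.] Let $\lambda_1,\dots,\lambda_n>0$ be the eigenvalues of $xy$. The distance to the central path is measured by

$$\delta(x,y):=\min_{\omega>0}\frac{\|x^{1/2}yx^{1/2}-\omega e\|}{\omega}=\Big(n-\frac{(\sum_i\lambda_i)^2}{\sum_i\lambda_i^2}\Big)^{1/2}<\sqrt{n-1}\tag{3}$$

(see [8, Eq. (6)]). Let $\Delta_n(\gamma)$ be the largest dimension of the null space of (1), over all monotone $M$ and all $(x,y)$ with $\delta(x,y)\le\gamma$, and put

$$\nu_k:=\binom n2-\binom{n-k}2=kn-\frac{k(k+1)}2.$$

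Our main result (Cor. 2) is that, for $k=0,1,\dots,n-2$,

$$\Delta_n(\gamma)=\begin{cases}\nu_k&\text{if }\ k<\gamma^2\le k+\frac57,\\[2pt] \nu_k\text{ or }\nu_k+1&\text{if }\ k+\frac57<\gamma^2\le k+\frac67,\\[2pt] \nu_k+1&\text{if }\ k+\frac67<\gamma^2\le k+1.\end{cases}\tag{4}$$

By (3), this covers all distances that occur. For $n\ge3$, the jumps at $\gamma^2=1,2,\dots,n-2$ are located exactly. The unit step inside each middle interval is not.

We proceed in three stages. First, we bound the nullity by counting the triangles that can be formed from two of the numbers $\sqrt{\lambda_i}$ and a fixed third side (Prop. 2), and we derive from this the upper bounds in (4) (Prop. 3). One consequence is that, for every $n$, a single algebraic inequality characterizes strict monotonicity of $AB$ when $\delta\le1$ (Cor. 1). Second, we attain the lower bounds in (4) by bordering $x$ and $y$ one row at a time (Prop. 4). Third, we show that the value $\nu_k$ is also reached with self-adjoint $M$ and, when $\nu_k\le n(n-1)/4+1$, by an SDLP (Prop. 5).

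In what follows, we write

$$\beta(d,d'):=2\langle d,ABd'\rangle=\mathrm{tr}[dyxd']+\mathrm{tr}[dxd'y],\qquad Q(d):=\beta(d,d)=\mathrm{tr}[dxyd]+\mathrm{tr}[dxdy]$$

for $d,d'\in\mathcal S$. These formulas make sense for all symmetric $x,y$, and they give

$$\beta(d',d)-\beta(d,d')=\mathrm{tr}[d(xy-yx)d'].\tag{5}$$

We denote by $\nu(x,y)$ the number of non-positive eigenvalues of $AB+BA$. Equivalently, $\nu(x,y)$ is the largest dimension of a subspace on which $Q\le0$. Neither $\nu$ nor $\delta$ changes when $y$ is multiplied by a positive scalar. For a hyperplane $\Pi\subset\Re^n$ through the origin, $\mathcal S(\Pi)$ denotes the space of symmetric matrices with range in $\Pi$; its dimension is $\binom n2$.

## 2 The Results

We begin by identifying the largest nullity with $\nu(x,y)$. The proposition below is [8, Prop. 1] with the dimensions counted, and the choice of $M$ is taken from there.

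**Proposition 1** *Let $(x,y)\in\mathcal S_{++}\times\mathcal S_{++}$. For every monotone $M$, the null space of (1) has dimension at most $\nu(x,y)$, and equality holds for some monotone $M$. For every SDLP, the null space of $G$ has dimension at most $\nu(x,y)$.*

**Proof.** With $u=Bd$, the homogeneous form of (1) becomes

$$(AB+BMB)d=0.\tag{6}$$

Its solutions satisfy $Q(d)=-2\langle Bd,MBd\rangle\le0$, which gives the bound. Next, write $AB=R_+-R_-+K$, where $K$ is skew-adjoint and $R_+,R_-$ are the positive and negative parts of $(AB+BA)/2$. Then $M:=B^{-1}(R_--K)B^{-1}$ is monotone, and $AB+BMB=R_+$ has nullity $\nu(x,y)$. Finally, if $G\xi=0$, then $d:=A^{-1}\sum_j\xi_ja_j$ satisfies $Q(d)=2\xi^TG\xi=0$, and $\xi\mapsto d$ is one-to-one. ∎

To bound $\nu(x,y)$, let $\sigma_i:=\sqrt{\lambda_i}$. For $I\subset\{1,\dots,n\}$ and $\tau>0$, define the *score*

$$t(I,\tau):=\#\{i<j\text{ in }I:\ |\sigma_i-\sigma_j|\le\tau\le\sigma_i+\sigma_j\}-\#\{i\in I:\ 2\sigma_i<\tau\}.$$

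The first term counts the pairs for which $\sigma_i,\sigma_j,\tau$ are the sides of a possibly degenerate triangle. As in the proof of [8, Prop. 2], we will replace $d$ by a similar matrix $c$ and use $\mathrm{tr}[c^2]=\|d\|^2$. The similarity used here is the Nesterov–Todd scaling (see [7]).

**Proposition 2** *Let $(x,y)\in\mathcal S_{++}\times\mathcal S_{++}$. For any disjoint sets $I_1,\dots,I_\kappa\subset\{1,\dots,n\}$ and any $\tau_1,\dots,\tau_\kappa>0$,*

$$\nu(x,y)\le\binom n2-\sum_{\alpha=1}^\kappa t(I_\alpha,\tau_\alpha).\tag{7}$$

*If the sets cover $\{1,\dots,n\}$, then $Q(d)\ge\frac12(\min_\alpha\tau_\alpha^2)\|d\|^2$ on a subspace whose codimension is at most the right-hand side of (7).*

**Proof.** Since $t(\{i\},2\sigma_i)=0$, we may add singletons so that the sets cover $\{1,\dots,n\}$. It then suffices to prove the second assertion.

Let $\sigma:=\mathrm{diag}[\sigma_1,\dots,\sigma_n]$, write $x^{1/2}yx^{1/2}=o\sigma^2o^T$ with $o$ orthogonal, and let $w:=x^{1/2}o\sigma^{-1/2}$. Then $x=w\sigma w^T$ and $y=w^{-T}\sigma w^{-1}$. For $c:=w^{-1}dw$ we obtain

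$$Q(d)=\mathrm{tr}[\sigma^2c^2]+\mathrm{tr}[c\sigma c^T\sigma]=\sum_{i,j}\big(\sigma_i^2c_{ij}c_{ji}+\sigma_i\sigma_jc_{ij}^2\big).\tag{8}$$

Let $c_\alpha$ be the principal submatrix of $c$ indexed by $I_\alpha$, and let $Q_\alpha$ be the part of the sum (8) with $i,j\in I_\alpha$. With $c^\pm_{ij}:=(c_{ij}\pm c_{ji})/2$, expansion gives

$$\begin{aligned}Q_\alpha-\frac{\tau_\alpha^2}2\mathrm{tr}[c_\alpha^2]={}&\frac12\sum_{i\in I_\alpha}(4\sigma_i^2-\tau_\alpha^2)c_{ii}^2\\&+\sum_{i<j\text{ in }I_\alpha}\Big(\big((\sigma_i+\sigma_j)^2-\tau_\alpha^2\big)(c^+_{ij})^2+\big(\tau_\alpha^2-(\sigma_i-\sigma_j)^2\big)(c^-_{ij})^2\Big).\end{aligned}\tag{9}$$

We impose two kinds of linear conditions on $d$:

(i) $c_{ij}=0$ whenever $i\in I_\alpha$, $j\in I_{\alpha'}$, and $\alpha>\alpha'$;

(ii) each of the quantities $c_{ii},c^+_{ij},c^-_{ij}$ having a negative coefficient in (9) is zero.

A pair $i<j$ contributes no condition if it lies in one set $I_\alpha$ and forms a triangle with $\tau_\alpha$. Otherwise it contributes exactly one. Including the diagonal conditions, the number of conditions is thus the right-hand side of (7).

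By (i) and (8), $Q(d)\ge\sum_\alpha Q_\alpha$. By (ii) and (9), $Q_\alpha\ge\frac12\tau_\alpha^2\,\mathrm{tr}[c_\alpha^2]$. Also, by (i), $c$ is block triangular up to a permutation. Since $c$ is similar to the symmetric matrix $d$, each $c_\alpha$ has real eigenvalues. Hence the numbers $\mathrm{tr}[c_\alpha^2]$ are non-negative and sum to $\|d\|^2$, and the assertion follows. ∎

Call a nonempty set $I$ a *cluster* if $\max_{i\in I}\lambda_i\le9\min_{i\in I}\lambda_i$. With $\tau:=2\min_{i\in I}\sigma_i$, a cluster has the full score $\binom{|I|}2$. In particular, $\nu(x,y)=0$ when all the indices form one cluster. When they do not, we must choose between scoring clusters separately and scoring them together. The next proof makes this choice by averaging over the position of a cluster of small eigenvalues.

**Proposition 3** *Let $(x,y)\in\mathcal S_{++}\times\mathcal S_{++}$ and $k\in\{0,\dots,n-2\}$. If $\delta(x,y)^2\le k+1$, then $\nu(x,y)\le\nu_k+1$. If $\delta(x,y)^2\le k+\frac57$, then $\nu(x,y)\le\nu_k$.*

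**Proof.** Scale $y$ so that the minimum in (3) is attained at $\omega=1$. Put $\phi(\lambda):=1-(1-\lambda)^2$ and $l:=n-k-1$, so that $1\le l<n$. Let $\chi:=0$ for the first assertion and $\chi:=1$ for the second. The hypothesis becomes

$$\sum_{i=1}^n\phi(\lambda_i)\ge l+\tfrac27\chi.\tag{10}$$

By Prop. 2, it suffices to find disjoint sets with total score at least $\binom{l+1}2-1+\chi$. A cluster with $l+1$ elements would do, so we assume that *every cluster has at most $l$ elements*. Let

$$H:=\{i:\tfrac14\le\lambda_i\le2\},\qquad T:=\{i:\lambda_i<\tfrac14\},\qquad h:=|H|,\qquad a:=l-h.$$

If nonempty, $H$ is a cluster, so $a\ge0$. Since $\phi<0$ on $(2,\infty)$, (10) remains true when the sum is restricted to $H\cup T$. Moreover $T\ne\emptyset$, for otherwise $h\le l<n$ would force some $\lambda_i>2$, and the sum in (10) would be less than $h$.

We will use the function

$$F(\lambda):=\tfrac94\lambda-\tfrac{81}{80}\lambda^2,\qquad\text{which satisfies}\qquad F(\lambda)-F(\lambda/9)=\phi(\lambda).$$

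It is strictly increasing on $[0,\frac14]$, with $F(\frac14)<\frac12$, and its maximum over $\Re$ is $\frac54$.

*Step 1: $h\ge2a+1$.* List the $\lambda_i$, $i\in H\cup T$, as $\mu_1\ge\mu_2\ge\cdots$, and extend the list by zeros. Our assumption on clusters gives $\mu_{i+l}\le\mu_i/9<\frac14$. Hence $\phi(\mu_i)\le F(\mu_i)-F(\mu_{i+l})$, and summing over $i$ yields

$$h+a=l\le\sum_{i=1}^lF(\mu_i)\le\tfrac54h+aF(\tfrac14).$$

If $a\ge1$, this gives $h>2a$. If $a=0$, then $h=l\ge1$.

*Step 2: choice of a cluster in $T$.* For $\theta\in(0,\frac14)$, let

$$J(\theta):=\{j\in T:\theta\le\lambda_j\le9\theta\},\qquad p(\theta):=|J(\theta)|,\qquad q(\theta):=\#\{i\in H:(1-\sigma_i)^2>\theta\}.$$

We claim that

$$p(\theta)-q(\theta)\ge2a+1+\chi\quad\text{for some }\theta.\tag{11}$$

For $i\in H$, put $\eta_i:=(1-\lambda_i)^2-F\big((1-\sigma_i)^2\big)$. We have $(1-\lambda_i)^2=(1+\sigma_i)^2(1-\sigma_i)^2$, $\sigma_i\ge\frac12$, and $F(\lambda)<\frac94\lambda$ for $\lambda>0$. Therefore $\eta_i\ge0$, with equality only if $\lambda_i=1$, and

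$$\eta_i\ge\tfrac7{16}(\lambda_i-1)^2\quad\text{if }\lambda_i\ge1.\tag{12}$$

Since $(1-\sigma_i)^2\le\frac14$ for $i\in H$, integration against $dF$ and (10) give

$$E:=\int_0^{1/4}(p-q)\,dF=\sum_{j\in T}\phi(\lambda_j)-\sum_{i\in H}F\big((1-\sigma_i)^2\big)\ge a+\tfrac27\chi+\sum_{i\in H}\eta_i.\tag{13}$$

Also $E>0$: either some $\eta_i$ is positive, or $q\equiv0$ while $T\ne\emptyset$.

Suppose $\chi=0$ and (11) fails. Then $E\le2aF(\frac14)$. This contradicts $E>0$ if $a=0$, and it contradicts $E\ge a$ if $a\ge1$.

Suppose $\chi=1$ and (11) fails, so that $p-q\le2a+1$ throughout. For $\theta\ge\mu_1/9$, the set $H\cup J(\theta)$ is a cluster, so $p(\theta)\le a$. Using $\mu_1\le2$, we get

$$E\le aF(\tfrac14)+(a+1)F(\mu_1/9)<\frac a2+\frac{(a+1)\mu_1}4\le a+\frac{\mu_1}4.$$

Comparison with (13) gives $\mu_1/4>\frac27$, so $\mu_1>1$. Then (12) and (13) give

$$0>\tfrac27+\tfrac7{16}(\mu_1-1)^2-\tfrac14\mu_1=\tfrac7{16}\big(\mu_1-\tfrac97\big)^2,$$

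which is impossible. This proves (11).

*Step 3: the count.* Fix $\theta$ as in (11), drop it from the notation, and let $b:=h-1-q$. Since $J$ is a cluster, (11) gives

$$l\ge p\ge l+a-b+\chi,\tag{14}$$

so $b\ge a+\chi$.

If $b=a$, then $\chi=0$ and $p=l$. We score $H$ and $J$ separately, for a total of $\binom h2+\binom l2$. By Step 1, $\binom{h-1}2\ge\binom{2a}2\ge a$. Hence $\binom h2\ge h-1+a=l-1$, and the total is at least $\binom{l+1}2-1$.

If $b\ge a+1$, we score $H\cup J$ with $\tau=1$. Every pair in $H$ forms a triangle with $1$, since $\frac12\le\sigma_i\le\sqrt2$ on $H$. So does every pair $(i,j)\in H\times J$ with $(1-\sigma_i)^2\le\theta$, since then $|1-\sigma_i|\le\sigma_j<\sigma_i$. Exactly $p$ indices in $H\cup J$ have $2\sigma_i<1$. Thus

$$t(H\cup J,1)\ge\binom h2+p(h-q)-p=\binom h2+pb.$$

Now $a+1\le b\le l-1$, and the concave function $b\mapsto b(l+a-b)$ equals $(a+1)(l-1)$ at both ends of this interval. So (14) yields

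$$t(H\cup J,1)\ge\binom h2+(a+1)(l-1)+\chi=\binom{l+1}2-1+\binom a2+\chi,$$

where the equality uses $\binom{l+1}2-\binom h2=(a+1)l-\binom{a+1}2$. ∎

The bounds in Props. 2 and 3 depend only on the eigenvalues of $xy$. They therefore hold for every direction in the Monteiro–Zhang family, since such a direction is an AHO direction after a change of variables $(x,y)\mapsto(wxw^T,w^{-T}yw^{-1})$ (see [4, 8]). They also hold for the block-diagonal spaces of [8], since restricting $Q$ to a subspace cannot increase $\nu$. For $k=0$ we can add a quantitative statement.

**Corollary 1** *Let $(x,y)\in\mathcal S_{++}\times\mathcal S_{++}$ satisfy $\|x^{1/2}yx^{1/2}-\omega e\|\le\omega$ for some $\omega>0$. Then all eigenvalues of $(AB+BA)/2$, except possibly the smallest, are at least $\omega/4$. In particular, $AB$ is strictly monotone if and only if $\det(AB+BA)>0$.*

**Proof.** Scale $y$ so that $\omega=1$. Then all $\lambda_i\le2$, and at most one index $j$ has $\lambda_j<\frac14$. If there is such a $j$, then for $i\ne j$,

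$$\tfrac94(1-\sigma_i)^2\le(1-\lambda_i)^2\le1-(1-\lambda_j)^2\le2\sigma_j^2.$$

As in Step 3 above, all pairs form triangles with $1$, so $t(\{1,\dots,n\},1)\ge\binom n2-1$. By Prop. 2, $\langle d,ABd\rangle\ge\|d\|^2/4$ on a subspace of codimension at most one. The Courant–Fischer theorem completes the proof. ∎

When $n=2$, every pair satisfies the hypothesis of Cor. 1, by (3). The determinant condition is then the second of the two inequalities in [8, Prop. 3], and the first is redundant.

We turn to the lower bounds. The construction alternates between no more than two operations. The first is modeled on an example in [8] of a nearly central pair for which $xy+yx$ is indefinite. It adds a negative direction of $xy+yx$ at almost no cost in $\delta$. The second turns all such directions into negative directions of $Q$, at the cost of one unit in $\delta^2$.

**Proposition 4** *Let $\varepsilon>0$.*

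*(a) For $k\in\{0,\dots,n-1\}$, there exist $(x,y)\in\mathcal S_{++}\times\mathcal S_{++}$ with $\delta(x,y)^2<k+\varepsilon$ and a hyperplane $\Pi$ such that $\beta$ is symmetric on $\mathcal S(\Pi)$ and negative definite on a subspace of $\mathcal S(\Pi)$ of dimension $\nu_k$. Moreover, $f^T(xy-yx)f'=0$ for all $f,f'\in\Pi$.*

*(b) For $k\in\{0,\dots,n-2\}$, there exists $(x,y)\in\mathcal S_{++}\times\mathcal S_{++}$ with $\delta(x,y)^2<k+\frac67+\varepsilon$ such that $Q$ is negative definite on a subspace of dimension $\nu_k+1$.*

**Proof.** By a *configuration of order $j$* we mean a quadruple $(x,y,\Pi,\mathcal D)$ in which

- $x,y$ are symmetric positive definite $j\times j$ matrices;
- $\Pi\subset\Re^j$ is a hyperplane on which the form $(f,f')\mapsto f^Txyf'$ is symmetric and negative definite;
- $\mathcal D$ is a space of symmetric $j\times j$ matrices on which $Q$ is negative definite.

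We call it *special* if $\mathcal D\subset\mathcal S(\Pi)$. Its *cost* is $\sum_i(\lambda_i-1)^2$, which is at least $\delta(x,y)^2$.

Given a configuration, let $g:=xy$ and let $\pi\ne0$ be normal to $\Pi$. Then $\pi^Tg^{-1}\pi\ne0$, for otherwise $f:=g^{-1}\pi$ would be a nonzero vector in $\Pi$ with $f^Tgf=0$. Taking $f_0:=g^{-T}\pi$ and $f_1$ a suitable multiple of $g^{-1}\pi$, we obtain

$$f_0^Tgf=f^Tgf_1=0\quad\text{for all }f\in\Pi,\qquad f_0^Tgf_1=-2.\tag{15}$$

Below, $\hat f$ denotes $f$ with a zero entry appended, $\hat d$ denotes $d$ bordered by a zero row and column, and $\epsilon>0$ is small. Each operation produces a configuration $(x',y',\Pi',\mathcal D')$ of order $j+1$, which is special if the given one is.

*First operation.* Let $b:=(x-\epsilon e)^{-1}g(f_1-f_0)$, which stays bounded as $\epsilon\to0$, and let

$$x':=\begin{bmatrix}x&0\\0&\epsilon\end{bmatrix},\qquad y':=\begin{bmatrix}y&b\\b^T&1/\epsilon\end{bmatrix},\qquad\text{so that}\qquad g':=x'y'=\begin{bmatrix}g&xb\\\epsilon b^T&1\end{bmatrix}.$$

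For small $\epsilon$, both $x'$ and $y'$ are positive definite. Put $w:=(f_0,1)$ and $\Pi':=\hat\Pi+\Re w$. Since $gf_0+xb=gf_1+\epsilon b$, (15) gives, for $f\in\Pi$,

$$\hat f^Tg'w=w^Tg'\hat f=\epsilon b^Tf,\qquad w^Tg'w=-1+2\epsilon b^Tf_0.$$

So $g'$ defines a symmetric negative definite form on $\Pi'$ for small $\epsilon$. The leading blocks of $x',y',g'$ are $x,y,g$, so the new form $Q'$ satisfies $Q'(\hat d)=Q(d)$, and we take $\mathcal D':=\hat{\mathcal D}$. As $\epsilon\to0$, the eigenvalues of $g'$ tend to those of $g$ together with $1$. Thus this operation preserves $\dim\mathcal D$ and changes the cost by as little as we wish.

*Second operation.* Define the $j\times(j+1)$ matrices $J_0:=[\,e\ \ 0\,]$ and $J_1:=[\,e\ \ \epsilon(f_1-f_0)\,]$, and let

$$x':=J_0^TxJ_0,\qquad y':=J_1^TyJ_1,\qquad w:=(\epsilon f_0,1),\qquad\Pi':=\hat\Pi+\Re w.$$

For the moment, $x'$ and $y'$ are only positive semi-definite. Since $J_0J_1^T=e$, we have $g':=x'y'=J_0^TgJ_1$, whose eigenvalues are those of $g$ together with $0$. Also $J_i\hat f=f$ and $J_iw=\epsilon f_i$ for $i=0,1$. By (15), $\hat f^Tg'w=w^Tg'\hat f=0$ for $f\in\Pi$, and $w^Tg'w=-2\epsilon^2$. So $g'$ defines a symmetric negative definite form on $\Pi'$.

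For $(d,f,\alpha)\in\mathcal D\times\Pi\times\Re$, put

$$d':=\hat d+\hat fw^T+w\hat f^T+(\alpha/\epsilon)ww^T.$$

As $\epsilon\to0$, we have $J_id'\to[\,d\ \ f+\alpha f_i\,]$ for $i=0,1$, and $J_0d'J_1^T\to d$. Hence, by (15),

$$\begin{aligned}Q'(d')&=\mathrm{tr}\big[(J_0d')^Tg(J_1d')\big]+\mathrm{tr}\big[(J_0d'J_1^T)^Tx(J_0d'J_1^T)y\big]\\&\to Q(d)+(f+\alpha f_0)^Tg(f+\alpha f_1)=Q(d)+f^Tgf-2\alpha^2.\end{aligned}$$

The limit is a negative definite quadratic form in $(d,f,\alpha)$. So, for small $\epsilon$, the linear map $(d,f,\alpha)\mapsto d'$ is one-to-one and $Q'$ is negative definite on its image $\mathcal D'$. We have $\dim\mathcal D'=\dim\mathcal D+j$, and $\mathcal D'\subset\mathcal S(\Pi')$ if $\mathcal D\subset\mathcal S(\Pi)$.

Fix such an $\epsilon$ and add a small positive multiple of $e$ to both $x'$ and $y'$. This makes them positive definite and preserves the two negative definiteness properties. It leaves $x'y'-y'x'$ unchanged, so it also preserves the symmetry on $\Pi'$. Thus this operation raises $\dim\mathcal D$ by $j$ and raises the cost by a number as close to $1$ as we wish.

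*Proof of (a).* Start from the special configuration of order $1$ with $x=y=1$, $\Pi=\{0\}$, and $\mathcal D=\{0\}$. Its cost is $0$. Apply the first operation until the order is $n-k$, and then apply the second operation $k$ times. The final cost can be made less than $k+\varepsilon$, and

$$\dim\mathcal D=(n-k)+\cdots+(n-1)=\nu_k.$$

The symmetry of $\beta$ on $\mathcal S(\Pi)$ follows from (5).

*Proof of (b).* For $\sqrt2<\zeta<\sqrt3$, let

$$x:=\begin{bmatrix}1&0\\0&\epsilon^2\end{bmatrix},\qquad y:=\begin{bmatrix}3&\zeta/\epsilon\\\zeta/\epsilon&1/\epsilon^2\end{bmatrix},\qquad d:=\begin{bmatrix}-\zeta/4&\epsilon\\\epsilon&-\zeta/4\end{bmatrix}.$$

Direct calculation gives

$$Q(d)=1-\frac{\zeta^2}2+(4-\zeta^2)\epsilon^2+3\epsilon^4,\qquad\delta(x,y)^2=2-\frac8{5+\zeta^2}.$$

So $Q(d)<0$ for small $\epsilon$, and $\delta(x,y)^2\to\frac67$ as $\zeta\to\sqrt2$. Since $\mathrm{tr}[dxdy]\ge0$, we have $\mathrm{tr}[dxyd]<0$, so some column $f$ of $d$ satisfies $f^Txyf<0$. Take $\Pi:=\Re f$ and $\mathcal D:=\Re d$, and scale $y$ so that the cost equals $\delta(x,y)^2$. Starting from this configuration of order $2$, proceed as in (a). ∎

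**Corollary 2** *Formula (4) holds for every $n\ge2$ and $k\in\{0,\dots,n-2\}$. The largest nullity of (1), over all monotone $M$ and all $(x,y)\in\mathcal S_{++}\times\mathcal S_{++}$, is $n(n-1)/2$.*

**Proof.** By Prop. 1, $\Delta_n(\gamma)$ is the maximum of $\nu(x,y)$ subject to $\delta(x,y)\le\gamma$. Prop. 3 gives the upper bounds in (4), and Prop. 4 gives the lower bounds. For the last assertion, take $k=n-2$ and $\gamma^2=n-1$, and use (3) and $\nu_{n-2}+1=\binom n2$. ∎

For $k=0$, Cor. 2 places the supremum of the Frobenius radii that guarantee nonsingularity between $\sqrt{5/7}=0.845\ldots$ and $\sqrt{6/7}=0.925\ldots$, for every $n\ge2$. The corresponding bounds in [8] are $1/2$ and $0.9837\ldots$

The mapping $M$ in the proof of Prop. 1 has a skew-adjoint part chosen to cancel that of $AB$, so one may ask whether large null spaces also occur in optimization problems. The symmetry built into Prop. 4(a) shows that they do. [Self-adjoint $M$ corresponds to minimizing a convex quadratic function over the positive semi-definite cone.]

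**Proposition 5** *Let $k\in\{1,\dots,n-1\}$ and $\varepsilon>0$.*

*(a) There exist $(x,y)\in\mathcal S_{++}\times\mathcal S_{++}$ with $\delta(x,y)^2<k+\varepsilon$ and a self-adjoint monotone $M$ for which (1) has nullity at least $\nu_k$.*

*(b) For every integer $m$ with $1\le m\le\min\{\nu_k,\ n(n-1)/4+1\}$, there exist $(x,y)\in\mathcal S_{++}\times\mathcal S_{++}$ with $\delta(x,y)^2<k+\varepsilon$ and linearly independent $a_1,\dots,a_m\in\mathcal S$ for which the Schur complement (2) is the zero matrix.*

**Proof.** Take $x,y,\Pi$ from Prop. 4(a), and let $\mathcal D\subset\mathcal S(\Pi)$ be the subspace found there.

(a) Let $R:=AB$, and let $P:\mathcal D\to\mathcal S$ be the inclusion. Then $P^*RP$ is self-adjoint and negative definite, so

$$S:=-RP(P^*RP)^{-1}P^*R^*$$

is self-adjoint and monotone, and $SP=-RP$. With $M:=B^{-1}SB^{-1}$, every $d\in\mathcal D$ solves (6).

(b) For $\theta\ge0$, replace $y$ by $y+\theta x^{-1}$, and denote the resulting form by $\beta_\theta$. This does not increase $\delta$, as is seen by replacing $\omega$ with $\omega+\theta$ in (3). It also leaves $xy-yx$ unchanged. By (5), $\beta_\theta$ is therefore symmetric on $\mathcal W:=\mathcal S(\Pi)+\Re e$, and $\dim\mathcal W=\binom n2+1\ge2m-1$.

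The $m$-th smallest eigenvalue of $\beta_\theta$ on $\mathcal W$ is negative at $\theta=0$, since $m\le\nu_k$. It is positive for large $\theta$, since

$$\beta_\theta(d,d)=Q(d)+\theta\big(\|d\|^2+\mathrm{tr}[dxdx^{-1}]\big)\ge Q(d)+\theta\|d\|^2.$$

Fix $\theta$ at which it is zero. Let $w_1,w_2,\dots$ be an orthonormal basis of $\mathcal W$ consisting of eigenvectors of $\beta_\theta$, in order of increasing eigenvalue. Put $d_m:=w_m$. For $i<m$, the eigenvalue of $w_i$ is non-positive and that of $w_{m+i}$ is non-negative, so their span contains a nonzero $d_i$ with $\beta_\theta(d_i,d_i)=0$. Then $d_1,\dots,d_m$ are linearly independent and $\beta_\theta(d_i,d_j)=0$ for all $i,j$. With $A$ formed from $y+\theta x^{-1}$ and $a_i:=Ad_i$, we get

$$G_{ij}=\langle d_i,BAd_j\rangle=\tfrac12\beta_\theta(d_j,d_i)=0.\qquad∎$$

Some restriction on $m$ beyond $m\le\nu_k$ is needed in Prop. 5(b). Indeed, $G$ is a compression of an invertible mapping on $\mathcal S$ to a subspace of dimension $m$, so its nullity is at most

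$$\min\{m,\ n(n+1)/2-m\}\le n(n+1)/4.$$

For $k=1$ the restriction is inactive, because $n-1\le n(n-1)/4+1$ for all $n$. Thus the radius $1$ is the exact threshold for SDLP as well. When $\delta\le1$, the AHO Schur complement of every SDLP with $m$ independent constraints has rank at least $m-1$. In every larger neighborhood, there is an SDLP with $n-1$ independent constraints, and a strictly feasible pair, at which it has rank zero.
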